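# An Elementary Convergence Analysis of Dikin's Affine Scaling Algorithm for Nonconvex Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Tseng's theorem that the objective values generated by Dikin's affine scaling algorithm on a quadratic program either tend to $-\infty$ or converge Q-linearly. The proof uses one inequality for quadratics in one variable, together with linear algebra. It assumes no convexity, nondegeneracy or boundedness, and it bounds the asymptotic ratio by $1-\beta^2/n$, where $n$ is the number of variables and $\beta$ is the trust-region radius. The same inequality handles the iterates when the feasible set is a box and the Hessian satisfies Tseng's rank dominance condition: unless the objective values diverge or some iterate is optimal, the iterates converge R-linearly to a point satisfying 1st-order and weak 2nd-order optimality conditions. Two examples show that this last result fails if R-linear is replaced by Q-linear, or if rank dominance is omitted.

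**Key words.** Nonconvex quadratic minimization, affine-scaling algorithm, Dikin ellipsoid, linear convergence.

## 1 Introduction

Our subject is the quadratic program (QP)

$$\min\quad f(x)\doteq \tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax=b,\ \ 0\le x\le u, \tag{1}$$

with data $A\in\Re^{m\times n}$, $b\in\Re^m$, $c\in\Re^n$, $u\in(0,\infty]^n$ and an arbitrary symmetric matrix $Q$. When $m=0$, the feasible set is a box.

The affine-scaling (AS) algorithm goes back to Dikin [3], and we take it in the form analyzed by Tseng [10]. Fix $\beta\in(0,1)$, $\bar t\in[1,\infty)$ and a point $x^0$ with $Ax^0=b$ and $0<x^0<u$. Given $x^k$, put $s_j^k\doteq\min\{x_j^k,u_j-x_j^k\}$ and $S^k\doteq\operatorname{diag}[s_j^k]_{j=1}^n$. Let $d^k$ be any global solution of

$$\min\quad f(x^k+d)\quad\text{subject to}\quad Ad=0,\ \ \|(S^k)^{-1}d\|\le\beta, \tag{2}$$

and set $x^{k+1}\doteq x^k+t_kd^k$, where $t_k$ minimizes $f(x^k+td^k)$ over

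$$1\le t\le\min\left\{\bar t,\ \beta\min_{j:d_j^k>0}\frac{u_j-x_j^k}{d_j^k},\ \beta\min_{j:d_j^k<0}\frac{x_j^k}{-d_j^k}\right\}. \tag{3}$$

This interval contains $1$ because $|d_j^k|\le\beta s_j^k$. Every iterate satisfies $Ax^k=b$ and $0<x^k<u$.

Linear convergence of $\{f(x^k)\}$ without nondegeneracy assumptions was proved by Tseng and Luo [11] for linear programs, by Sun [9] for convex QP, and by Monteiro and Wang [8] for a class of convex or concave objectives. Monteiro and Tsuchiya [7] treated global convergence for convex QP. For indefinite $Q$, the early results of Ye [12] and of Bonnans and Bouhtou [2] assume nondegeneracy. Tseng [10, Theorem 1] proved linear convergence of the values for every QP on which they stay bounded. From this he deduced convergence of the iterates for box constraints, under a rank condition on $Q$ [10, Theorem 2].

Tseng's proofs are the only ones we know at this level of generality. They derive multiplier estimates from the global optimality conditions for (2), compare consecutive scaling matrices, classify the iterations by their complementarity residuals, and apply Hoffman's error bound [5] twice to primal-dual systems of inequalities. Optimality of the limit is obtained from [12].

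We use none of these tools. Instead we project $x^k$ onto an affine set on which $f$ is constant. The projection need not satisfy the bounds, so only linear equations are involved. Its scaled distance from $x^k$ is at most $\sqrt n+o(1)$, and an inequality along the line joining the two points finishes the proof. This gives Tseng's first theorem in full, with an explicit ratio that depends only on $\beta$ and $n$ (Theorem 1).

The same inequality gives his second theorem (Theorem 2), with one necessary correction. The statement in [10] calls the convergence of the iterates Q-linear. The argument given there yields R-linear convergence, which is also what we prove, and Example 1 shows that Q-linear convergence can fail. Example 2 shows that the rank condition cannot be omitted, which answers part of a question raised in [10, Section 4]. Our references to [10] are to its revised manuscript of June 2, 2002.

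In what follows, $\|\cdot\|$ is the Euclidean norm, $B^+$ is the pseudoinverse of $B$, and $B\succeq0$ means that $B$ is positive semidefinite. Index sets used as subscripts select subvectors and submatrices. Once an infinite set $K$ of iteration indices has been chosen, limits are taken along $K$.

## 2 A Basic Inequality

In this section we record what is needed about the subproblem (2). Write

$$g^k\doteq\nabla f(x^k),\qquad \|h\|_k\doteq\|(S^k)^{-1}h\|/\beta,\qquad \Delta_k\doteq f(x^k)-f(x^k+d^k).$$

Since $d=0$ is allowed in (2) and $t=1$ is allowed in (3),

$$0\le\Delta_k\le f(x^k)-f(x^{k+1}). \tag{4}$$

In particular, $\Delta_k\to0$ whenever $\{f(x^k)\}$ is bounded below.

The first lemma is a form of Ye's comparison between the minima of a quadratic over concentric ellipsoids [12]; see also [4]. The proof by two opposite displacements is known as well and appears, for instance, in [13, Lemma 3.1].

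**Lemma 1** *For every $k$ and every $h$ with $Ah=0$,*

$$|(g^k)^Th|-\tfrac12h^TQh\ \le\ \max\{1,\|h\|_k^2\}\,\Delta_k .$$

**Proof.** Let $r\doteq\max\{1,\|h\|_k\}$. Both $h/r$ and $-h/r$ are feasible for (2), so neither decreases $f$ by more than $\Delta_k$. That is, $|(g^k)^Th|/r-h^TQh/(2r^2)\le\Delta_k$. Multiply by $r^2$ and use $r\ge1$. ■

We also need a limiting form of this inequality. For $J\subseteq\{1,\dots,n\}$, let

$$L_J\doteq\{h\in\Re^n: Ah=0,\ h_j=0\ \ \forall j\notin J\}.$$

**Lemma 2** *Let $\delta_k>0$. Suppose that, along an infinite set $K$, we have $\Delta_k/\delta_k^2\to0$ and $\delta_k/s_j^k$ is bounded for each $j\in J$. Then every $h\in L_J$ satisfies*

$$h^TQh\ge0\qquad\text{and}\qquad (g^k)^Th/\delta_k\to0 .$$

**Proof.** Fix $\epsilon>0$. The numbers $\|\epsilon\delta_kh\|_k$ are bounded along $K$. Applying Lemma 1 to $\epsilon\delta_kh$ and dividing by $\epsilon\delta_k^2$ gives

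$$0\le\limsup|(g^k)^Th|/\delta_k\le\tfrac{\epsilon}{2}\,h^TQh .$$

Both claims follow, since $\epsilon$ is arbitrary. ■

## 3 Linear Convergence of the Objective Values

In this section we prove the main theorem. Two ideas are borrowed. Comparing the AS step with the direction to a limit point, measured in the scaled norm, is familiar from linear programming [1, 11]. The constancy of $f$ on a set of stationary points is used in [6, 10].

**Theorem 1** *Either $f(x^k)\downarrow-\infty$, or $\{f(x^k)\}$ has a finite limit $v$ and, for each $\rho\in(1-\beta^2/n,\,1)$,*

$$0\le f(x^{k+1})-v\le\rho\,(f(x^k)-v)\qquad\text{for all sufficiently large }k.$$

**Proof.** By (4), we may assume that $f(x^k)\downarrow v>-\infty$, so that $\Delta_k\to0$. Put $C\doteq1/(1-\rho)$, and note that $C>n/\beta^2>1$. By (4) again, it suffices to show that

$$f(x^k)-v\le C\Delta_k \tag{5}$$

for all large $k$. Suppose that (5) fails for every $k$ in an infinite set $K$.

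Shrinking $K$, we may assume that each $x_j^k$ tends to some $\bar x_j\in[0,\infty]$. Let $I\doteq\{j:s_j^k\to0\}$, and let $J$ be its complement. For $j\in I$, the limit $\bar x_j$ is finite, it equals $0$ or $u_j$, and $s_j^k=|x_j^k-\bar x_j|$ for large $k\in K$. For $j\in J$, the numbers $1/s_j^k$ are bounded along $K$.

Let $P$ be the orthogonal projection onto $L_J$. Lemma 2 with $\delta_k=1$ gives $Pg^k\to0$. Hence the affine map

$$F(x)\doteq\big(Ax-b,\ \ x_I-\bar x_I,\ \ P\nabla f(x)\big)$$

satisfies $F(x^k)\to0$. Write $F(x)=Bx-a$. The range of $B$ is closed and $Bx^k\to a$, so this range contains $a$ and hence every $F(x^k)$. Thus $h^k\doteq B^+F(x^k)$ satisfies

$$h^k\to0,\qquad F(x^k-h^k)=0. \tag{6}$$

If $y$ and $y'$ are zeros of $F$, then $y'-y\in L_J$, and both $\nabla f(y)$ and $\nabla f(y')$ are orthogonal to $L_J$. Therefore

$$f(y')-f(y)=\tfrac12\big(\nabla f(y)+\nabla f(y')\big)^T(y'-y)=0 .$$

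So $\bar v\doteq f(x^k-h^k)$ does not depend on $k\in K$.

By (6), we have $Ah^k=0$, and $|h_j^k|/s_j^k$ tends to $1$ for $j\in I$ and to $0$ for $j\in J$. Hence $\|h^k\|_k^2\to|I|/\beta^2<C$. For large $k\in K$, Lemma 1 now gives

$$f(x^k)-\bar v\ =\ (g^k)^Th^k-\tfrac12(h^k)^TQh^k\ \le\ |(g^k)^Th^k|-\tfrac12(h^k)^TQh^k\ \le\ C\Delta_k. \tag{7}$$

As $h^k\to0$ and $\Delta_k\to0$, the last inequality forces $(g^k)^Th^k\to0$. The equality then shows that $f(x^k)\to\bar v$, so $\bar v=v$. Thus (7) gives (5) for large $k\in K$, a contradiction. ■

The stepsize rule entered only through (4). Theorem 1 therefore holds for every sequence of feasible interior points with $f(x^{k+1})\le f(x^k+d^k)$, with no upper bound on the stepsizes.

## 4 Convergence of the Iterates: Box Constraints

In this section we take $m=0$. Call a nonempty index set $J$ *maximal* if $Q_{JJ}\succeq0$ and no index set properly containing $J$ has this property. The rank dominance condition of [10] is

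$$Q_{Ji}\in\operatorname{Range}(Q_{JJ})\qquad\text{for every maximal }J\text{ and every }i\notin J. \tag{8}$$

It holds, for example, when $Q\succeq0$. We use it only through the following consequence, valid for any nonempty $J$:

$$Q_{JJ}\succeq0,\quad z\in L_J,\quad z^TQz\le0\qquad\Longrightarrow\qquad Qz=0. \tag{9}$$

To see this, enlarge $J$ until it is maximal. Semidefiniteness gives $(Qz)_J=Q_{JJ}z_J=0$. So $z_J$ is orthogonal to $\operatorname{Range}(Q_{JJ})$, and (8) gives $(Qz)_i=Q_{Ji}^Tz_J=0$ for $i\notin J$.

The next lemma corresponds to [10, Lemma 3] and keeps its plan, which is to reach a contradiction by finding a solution of (2) inside the ellipsoid. In [10] that solution comes from a factorization of $Q_{JJ}$ and an auxiliary least squares problem. Here it comes from subtracting the limiting direction of the steps.

**Lemma 3** *Let $m=0$ and let (8) hold. Suppose that $\{f(x^k)\}$ is bounded below and that no $x^k$ is a global solution of (1). Then there is a constant $M$ such that $\|d^k\|\le M\sqrt{\Delta_k}$ for all sufficiently large $k$.*

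**Proof.** If not, then along some infinite set $K$ we have $d^k\ne0$, $\Delta_k/\|d^k\|^2\to0$ and $d^k/\|d^k\|\to z$ for a unit vector $z$. Let $J\doteq\{j:z_j\neq0\}$ and $\delta_k\doteq\min\{1,\|d^k\|\}$. Since also $\Delta_k\to0$, we have $\Delta_k/\delta_k^2\to0$. For $j\in J$, we have $\delta_k/s_j^k\le\|d^k\|/|d_j^k|\to1/|z_j|$. So Lemma 2 and $\delta_k\le1$ give

$$Q_{JJ}\succeq0,\qquad (g^k)^Tz\to0 .$$

Because $d^k/2$ is feasible for (2),

$$\tfrac14(d^k)^TQd^k=f(x^k)+f(x^k+d^k)-2f(x^k+d^k/2)\le\Delta_k .$$

Dividing by $\|d^k\|^2$ and passing to the limit gives $z^TQz\le0$, so $Qz=0$ by (9). Then $c^Tz=(g^k)^Tz\to0$, so $c^Tz=0$. Thus $f$ is invariant under translation along $z$.

Let $\hat d^k\doteq d^k-\|d^k\|z$, so that $f(x^k+\hat d^k)=f(x^k+d^k)$. We have $\hat d_j^k=d_j^k$ for $j\notin J$, and $\hat d_j^k/d_j^k\to0$ for $j\in J$. Hence $\|\hat d^k\|_k<\|d^k\|_k\le1$ for large $k\in K$, and $\hat d^k$ is a solution of (2) in the interior of the ellipsoid. So $x^k+\hat d^k$ is a local minimizer of the quadratic $f$ on $\Re^n$, and therefore a global one. Since $f(x^{k+1})\le f(x^k+d^k)=f(x^k+\hat d^k)$, the iterate $x^{k+1}$ is a global solution of (1), contrary to hypothesis. ■

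For $m=0$, the 1st-order and weak 2nd-order optimality conditions at a feasible point $x$ read

$$\nabla f(x)_j\ \begin{cases}\ge0&\text{if }x_j=0,\\ \le0&\text{if }x_j=u_j,\\ =0&\text{if }j\in J,\end{cases}\qquad\quad Q_{JJ}\succeq0, \tag{10}$$

where $J\doteq\{j:0<x_j<u_j\}$. (The two sign conditions are interchanged, by a misprint, in [10].)

**Theorem 2** *Let $m=0$ and let (8) hold. Then at least one of the following is true.*

*(i) $f(x^k)\downarrow-\infty$, and in particular $\{x^k\}$ is unbounded.*

*(ii) Some $x^k$ is a global solution of (1).*

*(iii) $\{x^k\}$ converges to a point $x^\infty$ satisfying (10), and the convergence is R-linear:*

$$\limsup_{k\to\infty}\|x^k-x^\infty\|^{1/k}\le\sqrt{1-\beta^2/n}.$$

**Proof.** Suppose that (i) and (ii) fail, and take $v$ and $\rho$ as in Theorem 1. By Lemma 3, (4) and Theorem 1, for large $k$,

$$\|x^{k+1}-x^k\|\le\bar t\,\|d^k\|\le\bar tM\sqrt{f(x^k)-v}=O(\rho^{k/2}).$$

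Hence $d^k\to0$, and $\{x^k\}$ has a limit $x^\infty$ with $\|x^k-x^\infty\|=O(\rho^{k/2})$. Letting $\rho\downarrow1-\beta^2/n$ gives the stated rate.

Let $J\doteq\{j:0<x_j^\infty<u_j\}$. Lemma 2 with $\delta_k=1$ gives $Q_{JJ}\succeq0$ and $\nabla f(x^\infty)_J=0$.

The signs in (10) follow from a monotonicity argument that is standard for affine scaling. Suppose that $x_j^\infty=0$ and $\nabla f(x^\infty)_j<0$. For large $k$, the $j$th partial derivative of $f$ is negative on the whole ball of radius $\|d^k\|$ about $x^k$. If $d_j^k$ were negative, raising it to $0$ would preserve feasibility in (2) and lower the objective. So $d_j^k\ge0$ for all large $k$. The positive sequence $\{x_j^k\}$ is then eventually nondecreasing, which contradicts $x_j^k\to0$. The case $x_j^\infty=u_j$ is symmetric. ■

In [10], alternative (i) says only that $\{x^k\}$ is unbounded. Theorem 2 thus also removes the need to assume that the iterates are bounded.

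## 5 Two Examples

In this section we show that two natural strengthenings of Theorem 2 are false. The proofs above do not depend on these examples.

**Example 1 (the iterates need not converge Q-linearly in any norm).** Let $n=6$, $m=0$, $u_j=\infty$ for all $j$, $\beta=12/13$, $\bar t=3$, and

$$f(x)=x_1+\cdots+x_5+\tfrac12x_6^2-x_6 .$$

Here $Q\succeq0$, so (8) holds. The only solution of (1) is $x^*=(0,0,0,0,0,1)$, which is never an iterate.

Consider one iteration from $x=(\xi,1+e)$, where $e\ne0$ and $\xi$ has one of the two forms $\tau(1,3,3,3,3)$ and $\tau(3,1,1,1,1)$ with $\tau>0$. In analyzing this iteration, limits refer to $\tau\to0$ and $e^2/\tau\to0$. The optimality conditions of the convex problem (2) give a multiplier $\lambda>0$ with

$$d_j=-\frac{\xi_j^2}{\lambda}\ \ (j\le5),\qquad d_6=-\theta e,\qquad \theta\doteq\frac{x_6^2}{x_6^2+\lambda},\qquad \frac{\|\xi\|^2}{\lambda^2}+\frac{\theta^2e^2}{x_6^2}=\beta^2 .$$

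Hence $\beta\lambda/\|\xi\|\to1$ and $\theta\to1$. On $[1,3]$, the derivative of $t\mapsto f(x+td)$ is at most $-\|\xi\|^2/\lambda+2e^2$, which is negative once $\tau$ and $e^2/\tau$ are small. The stepsize is then the right endpoint of (3), namely $t=\beta\lambda/(3\tau)$. It tends to $\sqrt{37}/3$ for the first form of $\xi$ and to $\sqrt{13}/3$ for the second.

The iteration replaces $\xi_j$ by $\xi_j(1-\beta\xi_j/(3\tau))$. So an entry $\tau$ becomes $9\tau/13$, and an entry $3\tau$ becomes $3\tau/13$. The two forms therefore alternate exactly, and $\tau$ is multiplied by $3/13$. Meanwhile $|e|$ is multiplied by $|1-t\theta|$. When $\tau$ and $e^2/\tau$ are small, this factor lies in $[1.02,1.03]$ for the first form and in $[0.20,0.21]$ for the second. The product of the two factors lies in $[0.20,0.22]$, strictly between $(3/13)^2$ and $3/13$.

Consequently, two iterations reduce each of $\tau$, $e^2/\tau$ and $\tau/|e|$ by at least a fixed factor, and one iteration multiplies $e^2/\tau$ by less than $5$. Start from $x^0=(\epsilon,3\epsilon,3\epsilon,3\epsilon,3\epsilon,1+\epsilon)$ with $\epsilon>0$ small. By induction, the above description applies at every iteration, $x^k\to x^*$, and $\tau/|e|\to0$. Thus the last coordinate dominates the error, and in every norm

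$$\liminf_{k\to\infty}\frac{\|x^{2k+1}-x^*\|}{\|x^{2k}-x^*\|}\ge1.02 .$$

**Example 2 (without (8), the iterates need not converge).** Let $n=3$, $m=0$, $u=(56,56,56)$, $\beta=\sqrt{654}/27<1$, $\bar t=1$, and

$$f(x)=x_1(17+x_3)+x_2(73-x_3),\qquad x^0=(1,2,29).$$

Then $S^0=\operatorname{diag}[1,2,27]$. The vector $d\doteq(-11/27,\,-46/27,\,-2)$ satisfies

$$\|(S^0)^{-1}d\|=\beta,\qquad \nabla f(x^0+d)=(44,\,46,\,8/27)=-108\,(S^0)^{-2}d .$$

The eigenvalues of $S^0QS^0$ are $0$ and $\pm27\sqrt5$, all greater than $-108$. So the function $w\mapsto f(x^0+w)+54\|(S^0)^{-1}w\|^2$ is strictly convex and is minimized at $d$. It follows that $d$ is the only solution of (2). Hence $x^1=(16/27,\,8/27,\,27)=T(x^0)$, where

$$T(x)\doteq\left(\tfrac8{27}x_2,\ \tfrac8{27}x_1,\ 56-x_3\right).$$

We have $f(T(x))=\frac8{27}f(x)$ for all $x$. Moreover, if $x$ is interior and $x_1,x_2\le28$, then $T$ maps the ellipsoid of (2) centered at $x$ onto the one centered at $T(x)$. By induction, $x^{k+1}=T(x^k)$ for all $k$. The iterates are bounded, and none is optimal since $f(x^k)=134\,(8/27)^k$ decreases strictly. Yet $x_3^k$ alternates between $29$ and $27$.

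These examples use particular values of $\beta$ and $\bar t$. They do not decide whether (8) can be omitted when $\beta$ is small, or whether Theorem 2 extends to $m>0$.

## References

[1] Barnes, E. R., A variation on Karmarkar's algorithm for solving linear programming problems, Math. Programming, 36 (1986), 174–182.

[2] Bonnans, J. F. and Bouhtou, M., The trust region affine interior point algorithm for convex and nonconvex quadratic programming, RAIRO Rech. Opér., 29 (1995), 195–217.

[3] Dikin, I. I., Iterative solution of problems of linear and quadratic programming, Soviet Math. Dokl., 8 (1967), 674–675.

[4] Fu, M., Luo, Z.-Q., and Ye, Y., Approximation algorithms for quadratic programming, J. Comb. Optim., 2 (1998), 29–50.

[5] Hoffman, A. J., On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Standards, 49 (1952), 263–265.

[6] Luo, Z.-Q. and Tseng, P., Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim., 2 (1992), 43–54.

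[7] Monteiro, R. D. C. and Tsuchiya, T., Global convergence of the affine scaling algorithm for convex quadratic programming, SIAM J. Optim., 8 (1998), 26–58.

[8] Monteiro, R. D. C. and Wang, Y., Trust region affine scaling algorithms for linearly constrained convex and concave programs, Math. Programming, 80 (1998), 283–313.

[9] Sun, J., A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions, Math. Programming, 60 (1993), 69–79.

[10] Tseng, P., Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization, manuscript, December 2001, revised June 2002; published in J. Global Optim., 30 (2004), 285–300.

[11] Tseng, P. and Luo, Z.-Q., On the convergence of the affine-scaling algorithm, Math. Programming, 56 (1992), 301–319.

[12] Ye, Y., On affine scaling algorithms for nonconvex quadratic programming, Math. Programming, 56 (1992), 285–300.

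[13] Zhang, T. and Xia, Y., Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities, arXiv:2612.34341, December 2026.
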